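\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1.0in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textsc{Sharp Bounds for Probit and Tobit with Endogeneity via Reverse Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Instrumental Variable (IV) Probit and Tobit models with a mismeasured endogenous covariate, partial effects depend on a variance that is only partially identified. Evdokimov, Kalnina, and Zeleneev found its sharp identified set. We give a simpler proof of their result, based on one regression: that of the first stage error on the reduced form error of the outcome. The measurement error is an independent summand of the residual, and any normal summand of the residual can serve as the measurement error. The proof involves no system of inequalities and no case distinction. It shows that one of the two terms in the known lower bound is redundant, and it applies equally to several mismeasured covariates.
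\end{abstract}

\section{Introduction}

The IV-Tobit and IV-Probit estimators of \citet{SB} and \citet{RV} recover the coefficient on an endogenous covariate, whether the covariate is correlated with unobserved heterogeneity, measured with error, or both. Partial effects require more. They depend on the variance of the heterogeneity alone, while the estimators deliver the variance of an error that also contains measurement noise.

\citet{EKZ}, henceforth EKZ, determine exactly which values of the heterogeneity variance agree with the data. This is their Proposition~1, on which their bounds and confidence intervals for partial effects are built. Their proof, the only one we know of, is an elementary calculation. They substitute three covariance equations into the Cauchy--Schwarz inequality, expand, and solve for the variance of the measurement error. They then impose two further sign constraints and simplify the resulting rational expression. For sharpness they invert the covariance equations, treating a zero coefficient separately. The lower bound comes out as the larger of two terms.

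We obtain the same result without this calculation. The reduced form error of the latent outcome contains no measurement error. When the first stage error is regressed on it, all of the measurement error therefore ends up in the residual. The data do not reveal how much of the residual is noise, and the endpoints of the identified set correspond to ``none'' and ``all.'' The first of the two terms in the lower bound is then simply an explained variance. The second never exceeds it, because a residual varies no more than the dependent variable.

The ingredients come from the literature on linear errors-in-variables models. Bounds from reverse regression go back to \citet{Gini} and \citet{Frisch}, and were extended by \citet{KL} and \citet{Leamer}. \citet{DG} derive a sharp bound of this kind on the extent of measurement error in a linear IV model whose regressor is also endogenous. Moving a normal component between the true variable and its error is the classical source of non-identification, see \citet{Reiersol} and \citet{BM}. We claim neither device as new. Our contribution is to show that, applied to the latent outcome, they give a direct proof of the result of EKZ and a shorter formula for the bound.

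Section~\ref{sec:model} sets out the Tobit model, and Section~\ref{sec:analysis} states the result. Section~\ref{sec:probit} covers Probit, and Section~\ref{sec:mix} covers normal mixtures. The proofs are in the Appendix.

\section{The Model}\label{sec:model}

We keep the notation of EKZ but omit the observation index. The researcher observes $(Y,X,W,Z)$, generated by
\begin{align}
Y &= m(\theta_{01}X^*+\theta_{02}'W+U^*), \qquad m(y)=\max(y,0), \label{eq:Y}\\
X^* &= \pi_{01}'Z+\pi_{02}'W+V^*, \qquad \pi_{01}\neq 0, \label{eq:Xstar}\\
X &= X^*+\varepsilon. \label{eq:X}
\end{align}
The pair $(U^*,V^*)$, the measurement error $\varepsilon$, and the exogenous variables $(Z,W)$ are mutually independent. Both $(U^*,V^*)$ and $\varepsilon$ are normal with mean zero. Their covariances are unrestricted and, as in EKZ, may be degenerate. We maintain the usual rank condition that $(Z,W)$ has a nonsingular matrix of second moments.

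At a value $h$ of $(X^*,W')'$, and for $\sigma_{U^*}>0$, the partial effects of covariate $j$ on the mean outcome and on the probability of a positive outcome are
\begin{equation}
PE_j^{\mathrm{Tob}}(h)=\Phi\left(\frac{\theta_0'h}{\sigma_{U^*}}\right)\theta_{0j},
\qquad
PE_j^{\Pr}(h)=\phi\left(\frac{\theta_0'h}{\sigma_{U^*}}\right)\frac{\theta_{0j}}{\sigma_{U^*}}.
\label{eq:PE}
\end{equation}
Here $\theta_0=(\theta_{01},\theta_{02}')'$, and $\Phi$ and $\phi$ are the distribution function and density of $N(0,1)$.

\section{Analysis of the Model}\label{sec:analysis}

Eliminating $X^*$ from (\ref{eq:Y})--(\ref{eq:X}) leaves an ordinary IV-Tobit model,
\begin{equation}
Y=m(\theta_{01}X+\theta_{02}'W+U),\qquad X=\pi_{01}'Z+\pi_{02}'W+V,
\label{eq:obs}
\end{equation}
with jointly normal errors
\begin{equation}
U=U^*-\theta_{01}\varepsilon,\qquad V=V^*+\varepsilon.
\label{eq:UV}
\end{equation}
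Like EKZ, we assume that their correlation $\rho_{UV}$ is defined and satisfies $|\rho_{UV}|<1$.

Both their proof and ours start from the standard fact that $\theta_0$, $\pi_0=(\pi_{01}',\pi_{02}')'$, and the distribution of $(U,V)$ are identified in (\ref{eq:obs}).\footnote{\label{fn:id}The first stage gives $\pi_0$ and $\sigma_V^2$. Given $(Z,W,V)$, the argument of $m$ is normal with mean $\theta_{01}X+\theta_{02}'W+(\sigma_{UV}/\sigma_V^2)V$ and variance $\sigma_U^2(1-\rho_{UV}^2)>0$. Its censored distribution determines both. Since $\pi_{01}\neq0$, the variables $(X,W,V)$ are not collinear, so $\theta_0$, $\sigma_{UV}$, and $\sigma_U^2$ follow.} These objects in turn determine the distribution of $(Y,X)$ given $(Z,W)$. Hence a specification of $(U^*,V^*,\varepsilon)$ allowed in Section~\ref{sec:model} agrees with the data if and only if (\ref{eq:UV}) yields the identified distribution of $(U,V)$. The sharp identified set for a parameter is the set of values it takes over these specifications.

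\paragraph{Reverse Regression}
The reduced form error of the latent outcome is
\begin{equation}
R\equiv U+\theta_{01}V=U^*+\theta_{01}V^*.
\label{eq:R}
\end{equation}
Its variance is positive because $|\rho_{UV}|<1$. Let $b=\sigma_{VR}/\sigma_R^2$ be the slope and $e$ the residual in the regression of $V$ on $R$, so that
\begin{equation}
V=bR+e,\qquad U=(1-\theta_{01}b)R-\theta_{01}e.
\label{eq:reg}
\end{equation}
Being jointly normal and uncorrelated, $R$ and $e$ are independent. One can also read $e$ as the residual from regressing $X$ on $(Z,W)$ and the latent outcome, which is why we call this a reverse regression.

\paragraph{Bounds on $\sigma_{U^*}^2$}
The following statement contains Proposition~1 of EKZ, whose lower bound is the last expression in (\ref{eq:bound}).

\begin{proposition}\label{prop:main}
If $|\rho_{UV}|<1$, the sharp identified sets for $\sigma_\varepsilon^2$ and $\sigma_{U^*}^2$ are $[0,\sigma_e^2]$ and $[\underline{\sigma}_{U^*}^2,\sigma_U^2]$, respectively, where
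\begin{equation}
\underline{\sigma}_{U^*}^2=\frac{\sigma_{UR}^2}{\sigma_R^2}
=\max\left\{\frac{(\theta_{01}\sigma_{UV}+\sigma_U^2)^2}{\sigma_V^2\theta_{01}^2+2\sigma_{UV}\theta_{01}+\sigma_U^2},\ \sigma_U^2-\theta_{01}^2\sigma_V^2\right\}.
\label{eq:bound}
\end{equation}
\end{proposition}

Thus the share of $\sigma_U^2$ that is due to heterogeneity can be any number between the squared correlation $\rho_{UR}^2$ and one. Since $\sigma_{V^*}^2=\sigma_V^2-\sigma_\varepsilon^2$ and $\sigma_{U^*V^*}=\sigma_{UV}+\theta_{01}\sigma_\varepsilon^2$, the proposition also gives sharp bounds on the other structural parameters.

\paragraph{Partial Effects}
The only unidentified quantity in (\ref{eq:PE}) is $\sigma_{U^*}$. The sharp identified set for a partial effect is therefore traced out as $\sigma_{U^*}$ runs over the positive numbers in $[\,|\rho_{UR}|\sigma_U,\ \sigma_U]$. Identity (\ref{eq:bound}) also holds at any parameter estimates with a positive definite covariance matrix, so dropping the second term of the maximum leaves the estimated bounds of EKZ unchanged.

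\begin{remark}[Several mismeasured covariates]
Let $X^*$, $V^*$, and $\varepsilon$ be vectors, with the covariance matrix $\Sigma_\varepsilon$ unrestricted. Suppose model (\ref{eq:obs}) is identified and $(U,V)$ is nondegenerate. Then $R=U+\theta_{01}'V$ is still a scalar, while $b$ and $e$ are vectors. The proof in Appendix~\ref{app:main}, with variances read as covariance matrices, shows that the sharp set for $\Sigma_\varepsilon$ is $\{S:0\preceq S\preceq\Sigma_e\}$ in the positive semidefinite order. Over this set, $\theta_{01}'S\theta_{01}$ fills $[0,\theta_{01}'\Sigma_e\theta_{01}]$. The sharp set for $\sigma_{U^*}^2$ is thus again $[\sigma_{UR}^2/\sigma_R^2,\sigma_U^2]$.
\end{remark}

\section{Probit}\label{sec:probit}

With $m(y)=1\{y>0\}$, the data determine the ratio of the conditional mean to the conditional standard deviation in footnote~\ref{fn:id}. This identifies $\theta_0$ and the distribution of $(U,V)$ up to a common positive rescaling of $\theta_0$ and $U$. Either of the normalizations $\sigma_U^2=1$ and $\|\theta_0\|=1$ fixes the scale. The proof of Proposition~\ref{prop:main} never refers to $m$, and it holds $\theta_0$ and the distribution of $(U,V)$ fixed. It therefore covers Probit under either normalization.

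\section{Relaxing Distributional Assumptions}\label{sec:mix}

EKZ extend their bounds to normal mixtures, and we record how that extension follows from Proposition~\ref{prop:main}. Let $(U^*,V^*)$ be a finite mixture of bivariate normals with covariance matrices $\Sigma_j^*$, with $U^*\sim N(0,\sigma_{U^*}^2)$ in every component. Let $\varepsilon$ be a finite mixture of normals with variances $s_\ell$. All weights are positive, and $\mathrm{E}[V^*]=\mathrm{E}[\varepsilon]=0$. By (\ref{eq:UV}), $(U,V)$ is a normal mixture with component covariance matrices
\begin{equation}
\Sigma_{j\ell}=\Sigma_j^*+s_\ell\,dd',\qquad d=(-\theta_{01},1)'.
\label{eq:mix}
\end{equation}
Assume these are nonsingular. Write $\mathcal{I}_{j\ell}$ for the interval $[\underline{\sigma}_{U^*}^2,\sigma_U^2]$ computed from $\Sigma_{j\ell}$.

\begin{proposition}\label{prop:mix}
Given $\theta_0$ and the distribution of $(U,V)$, the sharp identified set for $\sigma_{U^*}^2$ in the mixture model is $\mathcal{I}=\bigcap_{j,\ell}\mathcal{I}_{j\ell}$.
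\end{proposition}

This is Proposition~3 of EKZ, and the construction in its proof is theirs, written in matrix form. That Tobit data identify $\theta_0$ and the distribution of $(U,V)$ in the mixture model is a separate result, their Proposition~2, which we do not reprove.

\section{Conclusion}

In the Gaussian IV-Probit and IV-Tobit models, the data leave open only one thing about measurement error: what fraction of the reverse regression residual's variance it accounts for. Letting this fraction run from zero to one gives the bounds of EKZ, together with a model that attains each point between them.

\begin{thebibliography}{99}

\bibitem[Ben-Moshe(2020)]{BM}
\textsc{Ben-Moshe, D.} (2020): ``Identification of Linear Regressions with Errors in all Variables,'' arXiv:1404.1473.

\bibitem[DiTraglia and Garc\'{\i}a-Jimeno(2021)]{DG}
\textsc{DiTraglia, F.~J. and C.~Garc\'{\i}a-Jimeno} (2021): ``A Framework for Eliciting, Incorporating, and Disciplining Identification Beliefs in Linear Models,'' \emph{Journal of Business \& Economic Statistics}, 39, 1038--1053.

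\bibitem[Evdokimov, Kalnina, and Zeleneev(2023)]{EKZ}
\textsc{Evdokimov, K.~S., I.~Kalnina, and A.~Zeleneev} (2023): ``Marginal Effects for Probit and Tobit with Endogeneity,'' arXiv:2306.14862, version of December 2024.

\bibitem[Frisch(1934)]{Frisch}
\textsc{Frisch, R.} (1934): \emph{Statistical Confluence Analysis by Means of Complete Regression Systems}, Oslo: University Institute of Economics.

\bibitem[Gini(1921)]{Gini}
\textsc{Gini, C.} (1921): ``Sull'interpolazione di una retta quando i valori della variabile indipendente sono affetti da errori accidentali,'' \emph{Metron}, 1, 63--82.

\bibitem[Klepper and Leamer(1984)]{KL}
\textsc{Klepper, S. and E.~E. Leamer} (1984): ``Consistent Sets of Estimates for Regressions with Errors in All Variables,'' \emph{Econometrica}, 52, 163--184.

\bibitem[Leamer(1987)]{Leamer}
\textsc{Leamer, E.~E.} (1987): ``Errors in Variables in Linear Systems,'' \emph{Econometrica}, 55, 893--909.

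\bibitem[Reiers{\o}l(1950)]{Reiersol}
\textsc{Reiers{\o}l, O.} (1950): ``Identifiability of a Linear Relation between Variables Which Are Subject to Error,'' \emph{Econometrica}, 18, 375--389.

\bibitem[Rivers and Vuong(1988)]{RV}
\textsc{Rivers, D. and Q.~H. Vuong} (1988): ``Limited Information Estimators and Exogeneity Tests for Simultaneous Probit Models,'' \emph{Journal of Econometrics}, 39, 347--366.

\bibitem[Smith and Blundell(1986)]{SB}
\textsc{Smith, R.~J. and R.~W. Blundell} (1986): ``An Exogeneity Test for a Simultaneous Equation Tobit Model with an Application to Labor Supply,'' \emph{Econometrica}, 54, 679--685.

\bibitem[Yakowitz and Spragins(1968)]{YS}
\textsc{Yakowitz, S.~J. and J.~D. Spragins} (1968): ``On the Identifiability of Finite Mixtures,'' \emph{Annals of Mathematical Statistics}, 39, 209--214.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

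In any specification that agrees with the data,
\[
e=(V^*-bR)+\varepsilon .
\]
By (\ref{eq:R}), the first summand is a function of $(U^*,V^*)$, so it is independent of $\varepsilon$. Hence $\sigma_\varepsilon^2\le\sigma_e^2$.

Conversely, let $s\in[0,\sigma_e^2]$. Independently of $(Z,W)$, draw independent mean zero normals $\tilde R$, $\eta$, $\varepsilon$ with variances $\sigma_R^2$, $\sigma_e^2-s$, $s$, and set
\[
V^*=b\tilde R+\eta,\qquad U^*=(1-\theta_{01}b)\tilde R-\theta_{01}\eta .
\]
Then $(U^*,V^*)$ is normal and independent of $\varepsilon$. The errors (\ref{eq:UV}) are given by (\ref{eq:reg}) with $(\tilde R,\eta+\varepsilon)$ in place of $(R,e)$, and these two pairs have the same distribution. So the sharp set for $\sigma_\varepsilon^2$ is $[0,\sigma_e^2]$.

It follows that the sharp set for $\sigma_{U^*}^2=\sigma_U^2-\theta_{01}^2\sigma_\varepsilon^2$ is $[\sigma_U^2-\theta_{01}^2\sigma_e^2,\ \sigma_U^2]$. By (\ref{eq:reg}), $-\theta_{01}e$ is the residual from regressing $U$ on $R$, so the left endpoint is the explained variance $\sigma_{UR}^2/\sigma_R^2$. As $R=U+\theta_{01}V$, this is the first term of the maximum in (\ref{eq:bound}). It is at least the second term because $\sigma_e^2\le\sigma_V^2$. \hfill$\square$

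\subsection{Proof of Proposition~\ref{prop:mix}}

Call $(\Sigma^*,s)$ a decomposition of $\Sigma$ if $\Sigma^*$ is positive semidefinite, $s\ge0$, and $\Sigma=\Sigma^*+s\,dd'$. Proposition~\ref{prop:main} says that, over the decompositions of $\Sigma_{j\ell}$, the upper left entry of $\Sigma^*$ takes exactly the values in $\mathcal{I}_{j\ell}$.

Consider any mixture specification with the given $\theta_0$ and distribution of $(U,V)$. That distribution has a density, so none of its components is degenerate. A finite mixture of nondegenerate multivariate normals with positive weights determines its set of distinct components \citep{YS}. By (\ref{eq:mix}), the specification therefore provides a decomposition of every $\Sigma_{j\ell}$, and its value of $\sigma_{U^*}^2$ lies in $\mathcal{I}$.

For the converse, if $\theta_{01}=0$ then $\mathcal{I}$ consists of the true value $\sigma_{U^*}^2$ alone. Otherwise, write a given point of $\mathcal{I}$ as $\sigma_{U^*}^2+\theta_{01}^2t$. Every $\Sigma_{j\ell}$ has a decomposition with this upper left entry. Comparing upper left entries with (\ref{eq:mix}) forces $s=s_\ell-t$, so that decomposition is
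\[
(\Sigma_j^*+t\,dd',\ s_\ell-t).
\]
We may thus replace each $\Sigma_j^*$ by $\Sigma_j^*+t\,dd'$ and each $s_\ell$ by $s_\ell-t$, keeping all weights and means. The new specification leaves every component of $(U,V)$ unchanged and attains the given point. \hfill$\square$

\end{document}
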